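# Qualitative Necessity Orderings as Their Own Kripke Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier showed that the qualitative necessity orderings of a denumerable propositional language, with equivalent sentences treated alike, are exactly the entrenchment orderings of nonempty models of the modal logic CO. We give a short, self-contained proof. The worlds of the representing model are the sentences that are not completely necessary, and accessibility is the given ordering. Each truth value at a world is settled by a single comparison. The proof uses no cuts, maximal consistent sets or compactness theorem. The model is countable, and it is computable whenever the ordering is.

## 1 Introduction

An agent's uncertainty can be described qualitatively by ranking sentences according to their necessity, or by ranking worlds according to their plausibility. Over a finite language it is easy to pass from the first description to the second, since every world is described by a sentence and can inherit its rank (see Dubois 1986; Halpern 1997). Over an infinite language no sentence describes a single valuation, so another argument is needed. The central result of Boutilier (1992, Theorems 3 and 4) is that the two descriptions still agree. This is what allows his modal logic CO to serve as a logic of qualitative possibility.

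Boutilier's proof follows Grove (1988), whose systems of spheres descend from Lewis (1973). It passes to the dual ordering, takes maximal consistent sets as worlds, and ranks them by the *cuts* (downward closed sets of sentences) that they meet. A case analysis and an extension to a maximal consistent set then recover the original ordering. Cuts also link entrenchment to spheres in (Rott and Pagnucco 1999); see also (Peppas and Williams 1995).

A second route translates the ordering into a rational consequence relation (Gärdenfors and Makinson 1994; Georgatos 2000) and applies the representation theorem of Lehmann and Magidor (1992). Their construction is the closest precedent for ours. Following Kraus, Lehmann and Magidor (1990), they pair a formula with a valuation that is "normal" for it, and rank the pair by the formula. Compactness supplies the valuations.

We borrow the idea of ranking a world by a formula attached to it. We also use the familiar device of deciding variables one at a time, as in proofs of König's lemma and of countable compactness. Huber (2006) uses a related refinement argument for numerical rankings on languages. Our contribution is to run this device directly on the ordering, keeping the rank of one sentence fixed while the variables are decided. One valuation per sentence is then enough. There is no translation to justify, no ordering of worlds to construct, and no infinite set of sentences to prove consistent.

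Section 2 gives the definitions and the entire proof. Section 3 adapts the model to the logic CO\* and the entrenchment orderings of belief revision, and discusses computability.

## 2 Representing Qualitative Necessity

### 2.1 Necessity Orderings

Sentences are propositional formulae over the variables $p_1,p_2,\dots$. Entailment and equivalence are understood by truth tables. We read $A\geq B$ as saying that $A$ is at least as necessary as $B$, and write $A>B$ when $A\geq B$ but not $B\geq A$.

**Definition (Dubois 1986; Boutilier 1992)** A *qualitative necessity ordering* is a relation $\geq$ on sentences, unaffected by replacing a sentence with an equivalent one, such that for all $A,B,C$:

- **(N1)** $A\geq A$;
- **(N2)** $A\geq B$ or $B\geq A$;
- **(N3)** $A\geq B$ and $B\geq C$ imply $A\geq C$;
- **(N4)** $\top>\bot$;
- **(N5)** $\top\geq A$;
- **(N6)** $B\geq C$ implies $A\wedge B\geq A\wedge C$.

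Boutilier leaves invariance under equivalence tacit, but his theorem requires it.[1]

We need two standard consequences of the postulates.

**(1)** *If $B$ entails $A$, then $A\geq B$.* By (N5) and (N6), $A\wedge\top\geq A\wedge B$, and the two sides are equivalent to $A$ and $B$.

**(2)** *Either $A\wedge B\geq A$ or $A\wedge B\geq B$.* By (N2) and symmetry we may assume $B\geq A$. Then (N6) gives $A\wedge B\geq A\wedge A$.

[1] Write $\top$ as $p_1\supset p_1$. Put this one string on an upper level and every other string, including all conjunctions, on a lower level. Then (N1)–(N6) hold literally, yet $\top>\top\wedge\top$, which no model can reproduce.

### 2.2 CO-Models

**Definition (Boutilier 1992)** A *CO-model* $M$ consists of a nonempty set $W$ of worlds, a valuation of the variables at each world, and a transitive relation $R$ on $W$ that is connected: $wRv$ or $vRw$ for all $w,v$. It is a *CO\*-model* if every valuation occurs at some world.

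Connectedness makes $R$ reflexive. When $wRv$ we say that $w$ *sees* $v$, and regard $v$ as at least as plausible as $w$. Distinct worlds may carry the same valuation. As usual, $\Box A$ holds at $w$ if $A$ holds at every world that $w$ sees, and $\Diamond A$ holds at $w$ if $A$ holds at some such world. The formula $\overleftrightarrow{\Box}\alpha$ says that $\alpha$ holds at all worlds.

**Definition (Boutilier 1992)** The *entrenchment ordering* of $M$ is given by $A\geq_M B$ iff $M\models\overleftrightarrow{\Box}(\neg A\supset\Diamond\neg B)$. That is,

$$A\geq_M B\quad\text{iff}\quad\text{every world falsifying }A\text{ sees a world falsifying }B.$$

### 2.3 The Ordering as a Frame

The following are Theorems 3 and 4 of (Boutilier 1992). The first is routine, and the substance lies in the second.

**Theorem 1** *For every CO-model $M$, the relation $\geq_M$ is a qualitative necessity ordering.*

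**Theorem 2** *Every qualitative necessity ordering is $\geq_M$ for some CO-model $M$.*

**Proof of Theorem 1.** Let $S(A)$ be the set of worlds satisfying $\Box A$. Since $R$ is reflexive and transitive, $A\geq_M B$ holds iff every world that sees a $\neg A$-world sees a $\neg B$-world, that is, iff $S(A)\supseteq S(B)$. This gives invariance under equivalence, (N1) and (N3).

Each set $S(A)$ is closed under $R$. If $u\in S(A)\setminus S(B)$ and $v\in S(B)\setminus S(A)$, then neither world could see the other, so connectedness gives (N2). Finally, $S(\top)=W\neq\emptyset=S(\bot)$ gives (N4) and (N5), and $S(A\wedge B)=S(A)\cap S(B)$ gives (N6). ∎

**Proof of Theorem 2.** Take one world $w_A$ for each sentence $A$ with $\top>A$, and put

$$w_A\,R\,w_B\quad\text{iff}\quad A\geq B.$$

By (N2)–(N4), this frame is connected, transitive and nonempty.

*The valuation at $w_A$.* Start with $A_0=A$. The sentence $A_{n-1}$ is equivalent to $(A_{n-1}\vee p_n)\wedge(A_{n-1}\vee\neg p_n)$. So by (2) there is a literal $\ell_n\in\{p_n,\neg p_n\}$ with

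$$A_{n-1}\geq A_{n-1}\vee\ell_n.$$

Choose $p_n$ if both qualify. Set $A_n=A_{n-1}\vee\ell_n$, and make $\ell_n$ false at $w_A$. Then $A\geq A_n$ for every $n$.

We claim that $A\geq C$ whenever $C\supset A$ is true at $w_A$. Take $n$ so that $p_1,\dots,p_n$ include the variables of $A$ and $C$. A valuation that falsifies $A_n=A\vee\ell_1\vee\dots\vee\ell_n$ agrees with $w_A$ on these variables, and so satisfies $C\supset A$. It falsifies $A$, and therefore falsifies $C$. Thus $C$ entails $A_n$, and (1) gives $A\geq A_n\geq C$. Two cases of the claim are all we need:

- **(a)** If $C$ is false at $w_A$, then $A\geq C$.
- **(b)** $A$ is false at $w_A$, since otherwise the claim would give $A\geq\top$.

*The orderings agree.* Suppose $A\geq B$, and let $w_C$ falsify $A$. By (a), $\top>C\geq A\geq B$. So $w_B$ exists and is seen by $w_C$, and it falsifies $B$ by (b). Hence $A\geq_M B$.

Conversely, suppose $A\geq_M B$. If $A\geq\top$, then $A\geq B$ by (N5). Otherwise $w_A$ exists and falsifies $A$ by (b), so it sees some $w_C$ that falsifies $B$. The definition of $R$ and (a) give $A\geq C\geq B$. ∎

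Replacing sentences by their negations gives the same correspondence for qualitative possibility, where $A$ is at least as possible as $B$ iff $\neg B\geq\neg A$.

The saving over the proof by cuts comes from the order in which things are chosen. There a valuation comes first and its rank has to be found. That rank need not be the rank of any sentence, which is why cuts appear. Here the rank comes first, and the valuation is made to fit it. The single world $w_B$ then serves as the witness for every comparison $A\geq B$, from every $\neg A$-world.

**Example** Put the tautologies on one level and all other sentences on a lower level. The construction makes $p_n$ false at $w_A$ unless $A_{n-1}\vee p_n$ is a tautology. So $w_A$ carries the lexicographically first valuation that falsifies $A$, and the model is a single countable cluster. For the same ordering, the construction by cuts uses continuum many worlds.

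## 3 Beliefs and Computation

### 3.1 Epistemic Entrenchment

In belief revision only tautologies are beyond doubt, and one wants every valuation to be present in the model. One extra cluster achieves this.

**Theorem 3** *A qualitative necessity ordering is the entrenchment ordering of a CO\*-model iff only tautologies $A$ satisfy $A\geq\top$.*

**Proof.** In any model, $A\geq_M\top$ says that no world falsifies $A$. In a CO\*-model this makes $A$ a tautology.

For the other direction, add to the model of Theorem 2 one new world for each valuation. Let each new world see all worlds, and let no old world see a new one. The result is a CO\*-model. Suppose $A\geq B$. Old worlds falsifying $A$ see $w_B$ as before. If a new world falsifies $A$, then $A$ is not a tautology, so $\top>A\geq B$, and this world also sees $w_B$. Hence $A\geq_M B$. The proof that $A\geq_M B$ implies $A\geq B$ is unchanged, because $w_A$ sees only old worlds. ∎

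This recovers Theorem 6 of (Boutilier 1992), under his standing assumption (N4). An *epistemic entrenchment* for a deductively closed set $K$ (Gärdenfors 1988) is a transitive relation $\geq$ with the following properties:

- (1) holds, and (2) holds for $A,B\in K$;
- if $K$ is consistent, its nonmembers are exactly the least sentences;
- only tautologies are greatest.

Such a relation satisfies (2) for all sentences, since a sentence outside $K$ is least. Invariance under equivalence, (N1), (N2) and (N5) follow from (1), (2) and transitivity. For (N6), let $B\geq C$. Then either $A\wedge B\geq A\geq A\wedge C$ or $A\wedge B\geq B\geq C\geq A\wedge C$. So Theorem 3 applies to every epistemic entrenchment with $\top>\bot$.

### 3.2 Computing the Model

The model of Theorem 2 is countable, and it can be read off the ordering:

- one comparison decides whether $w_A$ exists;
- one comparison decides whether $w_A$ sees $w_B$;
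- $n$ comparisons give the values of $p_1,\dots,p_n$ at $w_A$.

A decidable ordering therefore has a model whose set of worlds, accessibility relation and valuation are all decidable.

Most plausible worlds, which need not exist in an arbitrary CO-model, can be named outright in this one. If a sentence $A$ holds at $w_C$, then $C\geq\neg A$ by (a). So whenever there is an $A$-world, $w_{\neg A}$ exists, satisfies $A$ by (b), and is seen by every $A$-world.

## 4 Concluding Remarks

A qualitative necessity ordering, with its top level removed, is already the frame of a model that represents it. All that must be supplied is a valuation with properties (a) and (b) at each point.

We have worked, as Boutilier does, with denumerably many variables. With finitely many, the recursion simply stops. With uncountably many, the frame and the final comparison are unchanged, and the standard compactness argument can supply the valuations. Indeed, if $\top>A$, then by (2) any finite conjunction of sentences strictly above $A$ is strictly above $A$, so by (1) it does not entail $A$. Hence $\{\neg A\}\cup\{C:C>A\}$ is satisfiable, and any valuation satisfying it has properties (a) and (b).

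Boutilier also quotes from earlier work the completeness of the axioms for CO and the agreement of its conditional with $\varepsilon$-semantics. We neither use nor reprove those results.
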